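\documentclass[pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\head}[1]{\medskip\noindent{\bfseries\sffamily #1}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\BM{{\mathsf B}}
\def\X{{\mathsf X}}
\def\Y{{\mathsf Y}}
\def\R{{\mathbb R}}
\def\E{{\mathbf E}}
\def\prob{{\mathbf P}}
\def\dd{{\mathrm d}}
\def\cov{{\mathrm{cov}}}
\def\var{{\mathrm{var}}}
\numberwithin{equation}{section}

\begin{document}

\title{\Large\bfseries\sffamily Single-path Brownian forgery and the reconstruction of statistical dependences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brownian covariance detects the dependence of two random variables $\X,\Y$ by averaging over all pairs of Brownian paths $\BM,\BM'$. We study what one pair reveals through the joint law of $\BM(\X)$ and $\BM'(\Y)$, for real-valued fractional Brownian fields on $\R^d$ with any given Hurst index $H$. Almost every pair characterizes independence simultaneously for all laws having $(d-H)/2$ derivatives in a weighted $L_2$ sense. This threshold, which is $1/4$ for Brownian motion, is sharp. We then let the paths be unknown. For each law with bounded joint and marginal densities, the law of $(\BM(\X),\BM'(\Y))$ almost surely determines the mutual information of $\X$ and $\Y$. If $\X$ has a bounded analytic density satisfying an anisotropy condition (automatic for $d=1$), the law of the single real variable $\BM(\X)$ almost surely determines $d$ and, up to an isometry, the law of $\X$. When the density has no symmetry, it determines the whole sample path $\BM$ up to the same isometry.
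\end{abstract}

\maketitle

\section{INTRODUCTION AND OVERVIEW}

Random functions are a convenient source of nonlinearities for statistics. A leading example is the Brownian covariance of Sz\'ekely and Rizzo \cite{SR}, the root mean square of $\cov[\BM(\X),\BM'(\Y)]$ over independent Brownian paths $\BM,\BM'$. Up to normalization it equals distance covariance \cite{SRB}, and it vanishes only under independence. Wens \cite{Wens} traced this property to L\'evy's forgery theorem: since Brownian paths imitate every continuous function with positive probability, no relation between $\X$ and $\Y$ escapes all of them. He asked which other processes characterize independence, and proposed to look for the explanation in the geometry of sample paths.

For the ensemble of all paths, the mechanism is now well understood. Langmore \cite{Langmore} showed that a square-integrable random field separates distributions exactly when its support has dense linear span. Random analytic features do so too, and for a law fixed in advance finitely many of them suffice almost surely (a.s.) \cite{JSG}. The roughness of Brownian motion plays no part in these criteria.

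This paper concerns the individual path, for which roughness is decisive. We fix $\BM,\BM'$ and ask what the joint law of $\BM(\X)$ and $\BM'(\Y)$ retains of the law of $\X$ and $\Y$. One might expect very little, because a Brownian field sends a whole fractal subset of $\R^d$ to each value in the interior of its range. We find instead that almost every path is one-to-one on all sufficiently regular densities, and we identify the exact regularity needed. One pair of paths therefore tests the independence of all regular laws at once, including laws chosen after the paths have been seen.

We then remove the knowledge of the paths. The fine structure of the observed law allows one to \emph{multiply} the hidden densities and to compute the \emph{lengths of their gradients}, without any access to the space on which they live. For bounded densities, the first operation recovers the mutual information. For bounded analytic densities that are anisotropic, the second recovers the Euclidean space and the density on it. In the absence of symmetries it also recovers the path.

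The closest earlier results concern what an occupation measure remembers. For one-dimensional Brownian motion with uniformly weighted time, the path is not determined, and Warren and Yor \cite{WY} described the remaining randomness. Pemantle, Peres, Pitman and Yor \cite{PPPY} recovered the range of Brownian motion in dimension at least three from the occupation measure of its spherical projection, and Zhao and Zhao \cite{ZZ} treated the plane. Following a question of Hochman, Troscheit \cite{Troscheit} gave conditions under which two prescribed time measures can be told apart from one planar Brownian image. Burdzy \cite{Burdzy} recovered the constituents of an iterated Brownian motion from its whole trajectory. In our setting the observation is one distribution on the line, while the time measure, its dimension and the path are all unknown.

Our tools also have ancestors. The decay of the Fourier transform of Brownian images is due to Kahane \cite{Kahane}, and we use a form of Pitt's local nondeterminism \cite{Pitt}. For ordinary Brownian motion, our multiplication rule is a Fourier counterpart of the quadratic variation of local time in the space variable, found by Bouleau and Yor \cite{BY} and Perkins \cite{Perkins}. The counterexamples below the threshold use a smoothing iteration in the manner of Nash \cite{Nash}.

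\section{MAIN RESULTS}\label{main}

This section states the theorems and explains the ideas behind them. The proofs are given in Section \ref{analysis} and the two appendices.

Fix $0<H<1$. Let $\BM$ be the continuous centered Gaussian field on $\R^d$ with $\BM(0)=0$ and
\be \big\langle[\BM(x)-\BM(y)]^2\big\rangle=|x-y|^{2H}\,, \ee
and let $\BM'$ be an independent field of the same kind on $\R^{d'}$. Brownian motion is the case $d=1$, $H=1/2$. Angle brackets denote averages over paths, whereas $\E$ and $\prob$ refer to the variables $\X\in\R^d$, $\Y\in\R^{d'}$ \emph{at fixed paths}. The \emph{image} of an integrable function $g$ is the measure $\nu_g$ on $\R$ given by
\be \nu_g(A)=\int_{\BM^{-1}(A)}g(x)\,\dd x\,,\qquad \hat\nu_g(\xi)=\int g(x)\,e^{i\xi\BM(x)}\,\dd x\,. \ee
If $\X$ has density $f$, then $\nu_f$ is the law of $\BM(\X)$. Images under $\BM'$ are written $\nu'_g$, and the joint law of $\BM(\X)$ and $\BM'(\Y)$ is written $\Pi$.

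\subsection{Forgery with a single path}

Let $W^s$ be the $L_2$ Sobolev space of order $s$. To allow unbounded variables we set, for $s\geq0$,
\be \mathcal W^s=\{m\psi:\psi\in W^s(\R^d)\}\,,\qquad m(x)=(1+|x|^2)^{-d}\,. \ee
Its elements are integrable. The critical exponent is half the dimension of the level sets of $\BM$,
\be s_*=(d-H)/2\,. \ee

\head{Single-path forgery theorem.} {\it Almost every path $\BM$ has the following properties.

{\rm(i)} If $g\in\mathcal W^{s_*}$ and $\nu_g=0$, then $g=0$.

{\rm(ii)} For every $0\leq s<s_*$ there is a nonzero, real, bounded, compactly supported $g\in W^s$ with $\nu_g=0$.}

\medskip\noindent By duality, the functions $\varphi\circ\BM$ with $\varphi$ bounded and continuous are dense in the dual of $\mathcal W^s$ exactly when $s\geq s_*$. L\'evy's forgery calls for a new path for each function to be imitated. Here one path imitates every test function in a weak sense, once its values are relabeled.

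The relabeling used in the proof is built from frequencies of order $\lambda$. Its error oscillates on the length scale $r=\lambda^{-1/H}$ and has a mean square of order $r^{-(d-H)}$, so $s_*$ integrations keep it bounded. No smooth function $U$ on $\R^d$ has property (i) when $d\geq2$, since $\partial_iU\,\partial_jb-\partial_jU\,\partial_ib$ has zero image under $U$ for every $b\in C_c^\infty$.

Call $(\X,\Y)$ \emph{$(s,s')$-regular} if, for all Borel sets $A$ and $A'$, the measure $\prob(\X\in\cdot\,,\Y\in A')$ has a density in $\mathcal W^s(\R^d)$ and the measure $\prob(\X\in A,\Y\in\cdot\,)$ has a density in $\mathcal W^{s'}(\R^{d'})$.

\head{Single-path independence test.} {\it For almost every pair of paths $\BM,\BM'$ and all $s,s'\geq0$, the equivalence
\be\label{test} \X,\Y\ \text{are independent}\iff\BM(\X),\BM'(\Y)\ \text{are independent} \ee
holds for all $(s,s')$-regular pairs if and only if $s\geq(d-H)/2$ and $s'\geq(d'-H)/2$.}

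\subsection{Dependences seen through unknown paths}

Suppose now that an observer knows only $H$ and the law $\Pi$ (or $\nu_f$). We say that the observed law \emph{a.s.~determines} a quantity within a class of laws if each law in the class can be assigned a probability-one set of paths with the following property: two configurations, each made of a law and of paths from its assigned set, share that quantity whenever they produce the same observed law. Unlike in the previous subsection, the exceptional paths may depend on the law. The second configuration is marked by tildes.

Let $(\X,\Y)$ have a joint density $p$ with marginal densities $f$ and $f'$ (primes never denote derivatives). Draw $\X_1,\X_2,\ldots$ from $f$ and $\Y_1,\Y_2,\ldots$ from $f'$, all independently, and form the array
\be\label{array} \Theta_{ij}=\frac{p(\X_i,\Y_j)}{f(\X_i)\,f'(\Y_j)}\,. \ee
Its law is the usual invariant of a dependence under measure-preserving relabelings of each variable (see Chapter 7 of Ref.~\cite{Kallenberg}).

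\head{Information theorem.} {\it Within the class of laws with bounded joint and marginal densities, $\Pi$ a.s.~determines the law of the array \eqref{array}. In particular it a.s.~determines the mutual information $\E[\Theta_{11}\log\Theta_{11}]$ of $\X$ and $\Y$.}

\medskip\noindent No continuity of the densities is needed. There is no conflict with the data processing inequality, because the quantity that we extract from $\Pi$ is not its own mutual information. The idea is that $e^{i\xi\BM(x)}$ resembles a white noise in $x$ when $\xi$ is large, and that distant frequencies give nearly independent noises. An average over $\xi$ along one path can thus replace an average over paths. It computes the scalar product of $g$ and $h$ from their images, and even the image of $gh$.

\subsection{Rigidity and Brownian covariance}

Products carry no geometry, so we also need gradients. Given a smooth density $f$, list all the functions obtained from $f$ by repeated use of the operation $(u,v)\mapsto\nabla u\cdot\nabla v$ as
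\be\label{J} J=(f_0,f_1,f_2,\ldots)\,,\qquad f_0=f\,. \ee
The order is fixed independently of $f$, in such a way that each $f_n$ with $n\geq1$ comes from earlier entries. We call $f$ \emph{anisotropic} if some $d$ entries have linearly independent gradients at some point, and \emph{asymmetric} if the identity is the only isometry of $\R^d$ preserving $f$. Analytic means real-analytic on all of $\R^d$.

Every smooth density on the line is anisotropic. In any dimension it suffices that $f$ have a critical point, say $0$, at which its Hessian $A$ has distinct nonzero eigenvalues. Indeed $u_1=f$ and $u_{n+1}=\nabla f\cdot\nabla u_n$ satisfy $\nabla u_n=2^{n-1}A^nx+\mathcal O(|x|^2)$, and the Vandermonde determinant $\det(Ax,\ldots,A^dx)$ is not identically zero.

\head{Rigidity theorem.} {\it Within the class of bounded, analytic, anisotropic densities in all dimensions, the law of $\BM(\X)$ a.s.~determines $d$, and $f$ up to an isometry. That is, two configurations with the same observed law satisfy $\tilde d=d$ and $\tilde f\circ S=f$ for an isometry $S$. If $f$ is also asymmetric, then $\tilde\BM\circ S=\BM$ on all of $\R^d$.}

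\medskip\noindent For example, let $\X$ be a mixture of two real Gaussians with unit variance, distinct means and unequal weights. The distribution of the position of a Brownian particle at time $\X$ then determines its entire trajectory, up to the origin and direction of time. In statistical terms, the theorem identifies a noiseless Gaussian process latent variable model \cite{Lawrence} from one output, whereas unrestricted nonlinear mixtures are not identifiable even when they are invertible and the sources are independent \cite{HP}.

\head{Reconstruction theorem of statistical dependences.} {\it Consider pairs $(\X,\Y)$ whose marginal densities are bounded, analytic and anisotropic. Within each of the following two classes, $\Pi$ a.s.~determines the joint law of $\X$ and $\Y$ up to an isometry of each variable:

{\rm(a)} the pairs with a bounded analytic joint density;

{\rm(b)} the pairs whose marginals are both asymmetric, with an arbitrary and possibly singular coupling.}

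\medskip\noindent For variables of finite variance, the squared Brownian covariance $\langle\cov[\BM(\X),\BM'(\Y)]^2\rangle$ is invariant under these isometries. In either class, this integral over all paths is therefore a function of the law produced by one unknown pair.

All these results concern exact laws, and we make no claim about finite or noisy samples. We also leave open whether the anisotropy condition can be removed when $d\geq2$.

\section{MATHEMATICAL ANALYSIS}\label{analysis}

All the positive results follow from one covariance estimate, which we state first and prove in Appendix \ref{appdecor}. Part (ii) of the forgery theorem is proved in Appendix \ref{appnull}. We write $\mathcal K$ for the complex space $L_1\cap L_\infty$ with norm $\|g\|_{\mathcal K}=\max(\|g\|_1,\|g\|_\infty)$. The positive constants $C,c$ may change from line to line.

\subsection{Relabeling and decorrelation}

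\head{The relabeling.} Let $\lambda\geq1$, $r=\lambda^{-1/H}$ and $\kappa=\int_{\R^d}e^{-|z|^{2H}/2}\dd z$. To a complex measure $\nu$ on $\R$ we associate the bounded smooth function
\be\label{phi} \varphi_\lambda[\nu](a)=\frac1{\kappa\lambda}\int_\lambda^{2\lambda}\xi^{d/H}\,e^{i\xi a}\,\hat\nu(-\xi)\,\dd\xi\,. \ee
For nonrandom $h\in\mathcal K$ we have
\be\label{phiB} \varphi_\lambda[\nu_h](\BM(x))=\frac1{\kappa\lambda}\int_\lambda^{2\lambda}\dd\xi\,\xi^{d/H}\int\dd y\,h(y)\,e^{i\xi[\BM(x)-\BM(y)]}\,, \ee
and the average of this quantity over paths is
\be K_\lambda h(x)=\int k(z)\,h(x-rz)\,\dd z\,,\qquad k(z)=\frac1\kappa\int_1^2\tau^{d/H}e^{-\tau^2|z|^{2H}/2}\,\dd\tau\,. \ee
Here $k$ is a radial probability density with moments of all orders. For $\eta\in\R$ we consider the fluctuation
\be\label{D} D_\lambda(x)=e^{i\eta\BM(x)}\big\{\varphi_\lambda[\nu_h](\BM(x))-K_\lambda h(x)\big\}\,. \ee

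\head{The decorrelation lemma.} {\it Let $\delta=\min(H,1-H)$. There are constants $C,c$, depending only on $d$ and $H$, such that
\be\label{decor} \big|\big\langle D_\lambda(x_1)\overline{D_\lambda(x_2)}\big\rangle\big|\leq C\min(1,r/R)^\delta+C\lambda^{-1}r^{-d}\,e^{-c(R/r)^{2H}} \ee
whenever $\|h\|_{\mathcal K}\leq1$, $\lambda\geq C(1+|\eta|)$ and $R=|x_1-x_2|>0$.}

\head{Two consequences.} Integrating \eqref{decor} against $|g(x_1)g(x_2)|$, with $g$ nonrandom and $\|g\|_{\mathcal K}\leq1$, and using $\delta<d$, we get
\be \Big\langle\Big|\int gD_\lambda\,\dd x\Big|^2\Big\rangle\leq C(r^\delta+\lambda^{-1})\,. \ee
From now on $\lambda\to\infty$ along the powers of $2$, so this bound is summable. Hence, for any nonrandom sequences $g_\lambda,h_\lambda$ bounded in $\mathcal K$, a.s.~for all rational $\eta$,
\be\label{limit} \int e^{i\eta a}\,\varphi_\lambda[\nu_{h_\lambda}](a)\,\nu_{g_\lambda}(\dd a)-\int e^{i\eta\BM}\,g_\lambda\,K_\lambda h_\lambda\,\dd x\ \longrightarrow\ 0\,. \ee

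For the second consequence, recall that the squared norm of $W^{-s_*}$ is the quadratic form of the Bessel kernel of order $2s_*=d-H$. This kernel is positive and at most $CR^{-H}$ (Chapter V of Ref.~\cite{Stein}). Since $m\in\mathcal K$ and $H<d$, the estimate \eqref{decor} gives
\be\label{critical} \big\langle\|mD_\lambda\|^2_{W^{-s_*}}\big\rangle\leq C+C\lambda^{-1}r^{-H}=2C\,. \ee

\subsection{Injectivity at the critical exponent}

\head{Proof of part (i) of the forgery theorem.} Fix $h\in C_c^\infty$ and take $\eta=0$. By \eqref{critical} and Fatou's lemma, $mD_\lambda$ is a.s.~bounded in $W^{-s_*}$ along a random subsequence. By \eqref{limit}, a.s.~$\int\psi\,mD_\lambda\,\dd x\to0$ for all $\psi$ in a countable subset of $C_c^\infty$ that is dense in $W^{s_*}$. Along the subsequence, this convergence therefore holds for \emph{every} $\psi\in W^{s_*}$.

Take such a path, and let $g=m\psi\in\mathcal W^{s_*}$ have zero image. Since $K_\lambda h\to h$ uniformly,
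\be 0=\int\varphi_\lambda[\nu_h]\,\dd\nu_g=\int g\,K_\lambda h\,\dd x+\int\psi\,mD_\lambda\,\dd x\ \longrightarrow\ \int gh\,\dd x \ee
along the subsequence. Letting $h$ range over a countable set that is uniformly dense in $C_c^\infty$ yields $g=0$. \qed

\head{Proof of the independence test.} Assume that $s,s'$ are at least critical, that both paths have property (i), and that $\BM(\X),\BM'(\Y)$ are independent. If $A'$ is the preimage of a Borel set under $\BM'$, the signed measure
\[ \prob(\X\in\cdot\,,\Y\in A')-\prob(\X\in\cdot\,)\,\prob(\Y\in A') \]
has a density in $\mathcal W^{s_*}$ with zero image, so it vanishes. Thus $\X$ and $\BM'(\Y)$ are independent. For every Borel set $A$, the measure $\prob(\X\in A,\Y\in\cdot\,)-\prob(\X\in A)\,\prob(\Y\in\cdot\,)$ then has zero image under $\BM'$, so it vanishes too. Hence $\X,\Y$ are independent. The other implication in \eqref{test} is trivial.

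Conversely, suppose for instance that $s<s_*$, and take $g$ from part (ii). Note that $\int g=\nu_g(\R)=0$. Choose a real nonzero $g'\in C_c^\infty(\R^{d'})$ of zero integral, and densities $f,f'\in C_c^\infty$ that are positive on the supports of $g,g'$. For small $\varepsilon>0$, the function $f(x)f'(y)+\varepsilon g(x)g'(y)$ is the density of a dependent $(s,s')$-regular pair. Since $\nu_g=0$, the variable $\BM(\X)$ is independent of $\Y$. \qed

\subsection{Multiplication of hidden functions}\label{secproduct}

We say below that one object is \emph{computable} from others if it is obtained from them by a rule that refers neither to the unknown law nor to the paths, and that gives the correct result outside a null set of paths. Only countably many rules are used for a given law, so the union of their null sets is null.

\head{The product rule.} Let $g,h\in\mathcal K$ be nonrandom. Since $K_\lambda h\to h$ in $L_1$, Eq.~\eqref{limit} shows that a.s., for all rational $\eta$,
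\be\label{product} \hat\nu_{gh}(\eta)=\lim_\lambda\int e^{i\eta a}\,\varphi_\lambda[\nu_h](a)\,\nu_g(\dd a)\,. \ee
Formula \eqref{phi} involves $d$, but $d$ is itself computable from the image of any bounded density $f$. Indeed, the case $g=h=f$, $\eta=0$ reads
\be \lim_\lambda\frac1\lambda\int_\lambda^{2\lambda}\xi^{d/H}\,|\hat\nu_f(\xi)|^2\,\dd\xi=\kappa\int f^2\,\dd x\,, \ee
and no other exponent of $\xi$ gives a finite positive limit. We may thus regard the dimensions as known. As Fourier transforms are continuous, \eqref{product} makes $\nu_{gh}$ computable from $\nu_g$ and $\nu_h$.

\head{The lifting lemma.} {\it Let $\X$ have a bounded density $f$, and let $g_1,g_2,\ldots\in\mathcal K$ be nonrandom. The joint law of $\BM(\X),f(\X),g_1(\X),g_2(\X),\ldots$ is computable from $\nu_f,\nu_{g_1},\nu_{g_2},\ldots$}

\head{Proof.} Taking real and imaginary parts, we may assume that the $g_i$ are real. For every monomial $G$ in $f,g_1,g_2,\ldots$, repeated use of the product rule computes $\hat\nu_{fG}(\eta)=\E[e^{i\eta\BM(\X)}G(\X)]$. The variables $f(\X),g_i(\X)$ are bounded, so by the Weierstrass theorem these numbers determine all finite-dimensional distributions. \qed

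\head{Proof of the information theorem.} Choose a bounded Borel version of $p$ such that $f(x)=\int p(x,y)\dd y$ is bounded everywhere. For rational $\theta$ let
\be g_\theta(x)=\int p(x,y)\,e^{i\theta\BM'(y)}\,\dd y\,. \ee
These functions satisfy $|g_\theta|\leq f$ and are independent of $\BM$. Their images are known, because $\hat\nu_{g_\theta}(\xi)=\hat\Pi(\xi,\theta)$. Moreover the family $(g_\theta(x))_\theta$ is the Fourier transform of the measure $\mu_x=\nu'_{p(x,\cdot)}$. Applying the lifting lemma conditionally on $\BM'$, we compute the law of $(f(\X),\mu_\X)$ from $\Pi$.

Now fix a sequence $\mathbf x=(x_1,x_2,\ldots)$. The functions $p(x_i,\cdot)$ are nonrandom. The lifting lemma for $\BM'$ therefore computes, from $\nu'_{f'}$ and the $\mu_{x_i}$, the law $\mathcal L_{\mathbf x}$ of
\[ \big(f'(\Y),\,p(x_1,\Y),\,p(x_2,\Y),\ldots\big)\,. \]
This rule is correct as soon as countably many limits \eqref{product} hold, a condition that is jointly measurable in $(\mathbf x,\BM')$. By Fubini's theorem, for almost every $\BM'$ it is correct for almost every sequence $\mathbf x$ drawn independently from $f$.

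Take two configurations with the same $\Pi$, whose paths avoid these null sets. By the first step we can couple the sequences $(\X_i)$ and $(\tilde\X_i)$ so that $f(\X_i)=\tilde f(\tilde\X_i)$ and $\mu_{\X_i}=\tilde\mu_{\tilde\X_i}$ for all $i$. By the second step the two laws $\mathcal L$ then agree with probability one. Given the $\X_i$, the columns of \eqref{array} are independent, and their common law depends only on $\mathcal L$ and the numbers $f(\X_i)$. The two arrays thus have the same law. \qed

\subsection{Gradients and rigidity}

\head{The gradient lemma.} {\it If $\X$ has a bounded smooth density $f$, the joint law of $\BM(\X)$ and $J(\X)$ is computable from $\nu_f$.}

\head{Proof.} The lifting lemma gives the law of $(\BM(\X),f_0(\X))$. Suppose that the law of $(\BM(\X),f_0(\X),\ldots,f_n(\X))$ has been computed, and write $f_{n+1}=\nabla f_i\cdot\nabla f_j$ with $i,j\leq n$. Let $u$ be either of the functions $f_i\pm f_j$, let $t$ be rational, and set
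\be g_\lambda=f\,e^{itu/r}\,,\qquad h_\lambda=f\,e^{-itu/r}\,. \ee
These sequences are bounded in $\mathcal K$. Their images are known, since for example $\hat\nu_{g_\lambda}(\xi)=\E[e^{i\xi\BM(\X)+itu(\X)/r}]$. The second term in \eqref{limit} is
\be \iint e^{i\eta\BM(x)}f(x)f(x-rz)\,e^{it[u(x)-u(x-rz)]/r}\,k(z)\,\dd z\,\dd x\ \longrightarrow\ \int e^{i\eta\BM}f^2\,\hat k(t\nabla u)\,\dd x\,, \ee
by dominated convergence. Hence the image of $f^2\hat k(t\nabla u)\in\mathcal K$ is computable.

The images of $f\arctan f_l$, $l\leq n$, are known as well. Apply the lifting lemma to all these functions together. As $f(\X)>0$ with probability one, we obtain the joint law of $\BM(\X)$, the $f_l(\X)$ and the variables $\hat k(t\nabla u(\X))$. Finally,
\be \lim_{t\to0}\frac{1-\hat k(t\nabla u)}{t^2}=\frac{|\nabla u|^2}2\int z_1^2\,k(z)\,\dd z\,,\qquad 4f_{n+1}=|\nabla(f_i+f_j)|^2-|\nabla(f_i-f_j)|^2\,. \ee
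This adjoins $f_{n+1}(\X)$ and completes the induction. \qed

\head{The matching lemma.} {\it Let $f,\tilde f$ be analytic densities on $\R^d$, with $f$ anisotropic. Suppose that variables $\X,\tilde\X$ with these densities are coupled so that $J(\X)=\tilde J(\tilde\X)$. Then there is a countable family of isometries $S$, each satisfying $\tilde f\circ S=f$, such that with probability one $\tilde\X=S(\X)$ for one of them. If $f$ is asymmetric, the family has one element.}

\head{Proof.} Let $F:\R^d\to\R^d$ consist of $d$ entries of $J$ whose gradients are independent somewhere, and let $\tilde F$ consist of the same entries of $\tilde J$. By analyticity the Jacobian matrix $\dd F$ is invertible almost everywhere. The entries of the Gram matrix $G=\dd F\,\dd F^{\mathsf T}$ occur in $J$. Hence $\tilde G(\tilde\X)=G(\X)$, and $\dd\tilde F(\tilde\X)$ is invertible with probability one.

Cover $\{\det\dd\tilde F\neq0\}$ by countably many open sets $V$ on which $\tilde F$ is an analytic diffeomorphism. For each $V$ and each connected component $O$ of the open set $F^{-1}(\tilde F(V))$, define the analytic map $S=(\tilde F|_V)^{-1}\circ F$ on $O$. The countably many events $\{\X\in O,\tilde\X\in V\}$ cover a set of probability one, and $\tilde\X=S(\X)$ on each of them. We discard those of probability zero.

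For a remaining event, the identities $\tilde G\circ S=G$ and $\tilde f\circ S=f$ hold on a subset of $O$ of positive Lebesgue measure, hence on all of $O$. Inserting $\dd F=(\dd\tilde F\circ S)\,\dd S$ into the first gives $\dd S\,\dd S^{\mathsf T}=1$. So $S$ is a local isometry on a connected open set, and is the restriction of an isometry of $\R^d$. The second identity then extends to $\R^d$ by analyticity. If $S_1,S_2$ are two such isometries, $S_1^{-1}S_2$ preserves $f$, which proves the last assertion. \qed

\head{Proof of the rigidity theorem.} Take two configurations with the same observed law. Then $\tilde d=d$, and by the gradient lemma $(\BM(\X),J(\X))$ and $(\tilde\BM(\tilde\X),\tilde J(\tilde\X))$ have the same law. We can make them equal by first drawing their common value and then drawing $\X,\tilde\X$ from their conditional laws. The matching lemma provides an isometry $S$ with $\tilde f\circ S=f$. If $f$ is asymmetric, then $\tilde\X=S(\X)$ and so $\tilde\BM(S(\X))=\BM(\X)$ with probability one. An analytic density is positive almost everywhere and the paths are continuous, so $\tilde\BM\circ S=\BM$ everywhere. \qed

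\subsection{Reconstruction of the joint law}

Let $J'$ be the list \eqref{J} for $f'$. Let $\chi$ range over the monomials in the functions $\arctan f_n$, and $\chi'$ over those in the $\arctan f'_n$. By the gradient lemma, the images $\nu_{f\chi}$ and $\nu'_{f'\chi'}$ are computable from the marginals of $\Pi$.

\head{Proof of case (a).} We repeat the proof of the information theorem, adding the functions $f\chi$ to the first lifting and the functions $f'\chi'$ to the second. It shows that two configurations with the same $\Pi$ give the same law to
\[ \big(J(\X_1),\,J'(\Y_1),\,p(\X_1,\Y_1)\big)\,, \]
where $\X_1,\Y_1$ are independent. Couple the configurations so that these triples agree. By the matching lemma there are isometries $S,S'$ such that $(\tilde\X_1,\tilde\Y_1)=(S(\X_1),S'(\Y_1))$ with positive probability. Then $\tilde p(S(x),S'(y))=p(x,y)$ on a set of positive Lebesgue measure, and hence everywhere by analyticity. \qed

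\head{Proof of case (b).} For rational $\theta$ let $g_\theta(x)=f(x)\,\E[e^{i\theta\BM'(\Y)}\,|\,\X=x]$. As before, this function belongs to $\mathcal K$, is independent of $\BM$, and has a known image. The product rule at $\eta=0$, applied to $g_\theta$ and $f\chi$, would leave an unwanted factor $f$. The lifting lemma lets us divide it out and compute
\be \E\Big[\frac{g_\theta(\X)\,(f\chi)(\X)}{f(\X)^2}\Big]=\E\big[\chi(\X)\,e^{i\theta\BM'(\Y)}\big]=\hat\nu'_{g'}(\theta)\,,\qquad g'(y)=f'(y)\,\E[\chi(\X)\,|\,\Y=y]\,. \ee
The function $g'\in\mathcal K$ is nonrandom. The same step for $\BM'$, applied to $g'$ and $f'\chi'$, computes $\E[\chi(\X)\chi'(\Y)]$. These moments determine the law of $(J(\X),J'(\Y))$. Two configurations with the same $\Pi$ can thus be coupled so that these pairs agree, and the matching lemma gives $(\tilde\X,\tilde\Y)=(S(\X),S'(\Y))$ for two fixed isometries. \qed

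\appendix

\section{PROOF OF THE DECORRELATION LEMMA}\label{appdecor}

\head{A separation bound.} Place real charges $q_i$ with $\sum q_i=0$ at four distinct points $z_i$. If a nonempty proper subset $\mathcal S$ of the points has total charge $q$ and lies at distance $\ell$ from the others, then
\be\label{separation} \var\Big[\sum_iq_i\BM(z_i)\Big]\geq c\,q^2\ell^{2H}\,. \ee
Indeed, by the spectral representation of $\BM$, the variance is a positive constant times $\int|\sum_iq_ie^{i\omega\cdot z_i}|^2|\omega|^{-d-2H}\dd\omega$. Fix a smooth function $b$ supported in the open unit ball with $b(0)=1$, and let $\psi(z)=1-\prod_{z_i\in\mathcal S}[1-b((z-z_i)/\ell)]$. Then $\sum_iq_i\psi(z_i)=q$. The Sobolev norms of $\psi(\ell\,\cdot)$ are bounded uniformly in the points, so $\int|\hat\psi|^2|\omega|^{d+2H}\dd\omega\leq C\ell^{-2H}$. Fourier inversion and the Cauchy--Schwarz inequality give \eqref{separation}.

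\head{Reduction to four points.} By \eqref{phiB} and \eqref{D}, the left-hand side of \eqref{decor} is at most
\be\label{fourpoint} \frac{C}{\lambda^2r^{2d}}\iint_{[\lambda,2\lambda]^2}\dd\xi_1\dd\xi_2\iint\dd y_1\dd y_2\,|h(y_1)h(y_2)|\,|\mathcal I|\,, \ee
where $\mathcal I=\big\langle(e^{iU_1}-\langle e^{iU_1}\rangle)(e^{iU_2}-\langle e^{iU_2}\rangle)e^{iU_3}\big\rangle$ and
\[ U_1=\xi_1[\BM(x_1)-\BM(y_1)]\,,\quad U_2=-\xi_2[\BM(x_2)-\BM(y_2)]\,,\quad U_3=\eta[\BM(x_1)-\BM(x_2)]\,. \]
We may assume the four points distinct. With $a_i=|x_i-y_i|$, the variances are $v_i=\xi_i^2a_i^{2H}$ for $i=1,2$ and $v_3=\eta^2R^{2H}$. Write $v=v_1+v_2+v_3$ and $c_{ij}=\langle U_iU_j\rangle$. Then
\begin{align}
\label{Ione} \mathcal I&=\langle e^{i(U_1+U_2+U_3)}\rangle-e^{-v_2/2}\langle e^{i(U_1+U_3)}\rangle-e^{-v_1/2}\langle e^{i(U_2+U_3)}\rangle+e^{-v/2}\\
\label{Itwo} &=e^{-v/2}\big[(e^{-c_{12}-c_{13}-c_{23}}-1)-(e^{-c_{13}}-1)-(e^{-c_{23}}-1)\big]\,.
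\end{align}

\head{Distant pairs.} Suppose $R\geq\Lambda(a_1+a_2)$, with $\Lambda\geq2$ to be fixed. The covariance of the increments in $U_1$ and $U_2$ is a mixed second difference of $|z|^{2H}/2$ at distance at least $R/2$ from the origin, so its modulus is at most $Ca_1a_2R^{2H-2}$. For the increments in $U_1$ and $U_3$ it is
\[ \tfrac12\big|a_1^{2H}+R^{2H}-|y_1-x_2|^{2H}\big|\leq C(a_1^{2H}+a_1R^{2H-1})\,, \]
and similarly for $U_2$ and $U_3$. Thus $|c_{ij}|\leq\rho\sqrt{v_iv_j}$ for $i\neq j$, with $\rho=C[(a_1+a_2)/R]^\delta$. We fix $\Lambda$ so large that $\rho\leq1/4$. Since $|c_{12}|+|c_{13}|+|c_{23}|\leq\rho v$, Eq.~\eqref{Itwo} shows that $|\mathcal I|\leq3\rho v\,e^{-v/4}$. This is at most
\be\label{far} C\min\Big(1,\frac{a_1+a_2}R\Big)^{\delta}e^{-(v_1+v_2)/8}\,. \ee
Because $v_i\geq(a_i/r)^{2H}$ and $|h|\leq1$, inserting \eqref{far} in \eqref{fourpoint} and integrating over all $y_1,y_2$ gives the first term of \eqref{decor}.

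\head{Nearby pairs.} Suppose now $R<\Lambda(a_1+a_2)$, and require $\lambda\geq4\Lambda|\eta|$. Then $v_3\leq(v_1+v_2)/4$. As $\var(U_i+U_3)\geq v_i/2-v_3$, each of the last three terms in \eqref{Ione} has modulus at most $e^{-(v_1+v_2)/8}$, and is again covered by \eqref{far}.

The remaining term is $e^{-V/2}$ with $V=\var(U_1+U_2+U_3)$. This sum carries the charges $\xi_1+\eta$, $-\xi_1$, $-\xi_2-\eta$, $\xi_2$ at $x_1,y_1,x_2,y_2$, respectively. The four singletons and the set $\{x_1,y_2\}$ all have charge at least $\lambda/2$ in modulus. Let $\ell_0$ be the largest of the distances from these five sets to their complements, so that $V\geq c\lambda^2\ell_0^{2H}$ by \eqref{separation}.

Join two points when their distance is at most $\ell_0$. The resulting graph has no isolated vertex, and $\{x_1,y_2\}$ is not one of its components. If it is connected, or has components $\{x_1,x_2\}$ and $\{y_1,y_2\}$, then $R$ and $|y_1-y_2|$ are at most $3\ell_0$. Otherwise its components are $\{x_1,y_1\}$ and $\{x_2,y_2\}$. In that case $a_1,a_2\leq\ell_0$, so $R$ and $|y_1-y_2|$ are at most $(2\Lambda+2)\ell_0$. In every case $V\geq c\lambda^2(R^{2H}+|y_1-y_2|^{2H})$.

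Apply \eqref{separation} once more to $\{x_1,x_2\}$. Its charge is $\xi_1-\xi_2$, and its distance $\ell$ to $\{y_1,y_2\}$ satisfies $a_1\leq\ell+R+|y_1-y_2|$. Since $|\xi_1-\xi_2|\leq\lambda$, the two lower bounds combine into
\be V\geq c\big[(R/r)^{2H}+(|y_1-y_2|/r)^{2H}+(\xi_1-\xi_2)^2a_1^{2H}\big]\,. \ee
In \eqref{fourpoint}, integration over $y_2$ now gives a factor $Cr^d$. Integration over $y_1$ gives $C\min(1,|\xi_1-\xi_2|^{-d/H})$, where we use both $\|h\|_1\leq1$ and $\|h\|_\infty\leq1$. Since $d/H>1$, integration over $\xi_1,\xi_2$ gives $C\lambda$. The result is the second term of \eqref{decor}. \qed

\section{FUNCTIONS WITH ZERO IMAGE BELOW THE THRESHOLD}\label{appnull}

We prove part (ii) of the forgery theorem. It suffices to treat one $s\in(0,s_*)$, and then to let $s$ increase to $s_*$ along a sequence. We write $L_g$ for the density of $\nu_g$. Constants in pathwise bounds may depend on the path, but not on the index $j$ used below.

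The plan is to cancel the image of a bump $h$ by a function supported where another bump $w\geq0$ lives. In both cases below, $w$ is supported in the unit ball and $L_w$ is continuous and nonzero, so $L_w\geq c$ on some bounded open interval $I$. Along a half-line, $\BM$ is a.s.~unbounded above and below, so it takes values in $I$ outside the closed unit ball. From a countable family of bumps with rational centers and radii, we can therefore choose $h\neq0$ supported outside that ball, with $\BM(\operatorname{supp}h)\subset I$.

\subsection{The case $d=1$, $H\geq1/2$}

Let $w,h$ be indicators of closed intervals. We use the classical fact that the local time of $\BM$ on a bounded interval is a.s.~H\"older continuous in the space variable, with every exponent below $(1-H)/(2H)$ \cite{Pitt,GH}. The function $u=L_h/L_w$, extended by zero outside $I$, has the same regularity. So $u\circ\BM$ is locally H\"older continuous with every exponent below $(1-H)/2=s_*$. As $s<s_*<1/2$, multiplying it by $w$ gives an element of $W^s$. The function $g=h-w\,(u\circ\BM)$ has $L_g=L_h-L_wu=0$, and is as required.

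\subsection{The case $d>2H$}

This covers all other pairs $(d,H)$. Here $u\circ\BM$ may be too rough, so we smooth the path and correct the error scale by scale. Set $N=d/H>2$. Since $s_*=H(N-1)/2$, we can choose
\be 1/2<\sigma<(N-1)/2\,,\qquad 0<\beta<H\,,\qquad s<\beta\sigma\,. \ee
For nonrandom $b\in C_c^\infty$, direct integration gives $\langle|\hat\nu_b(\zeta)|^2\rangle\leq C(1+|\zeta|)^{-N}$. So $L_b$ a.s.~belongs to $W^\sigma(\R)$, which is an algebra of bounded continuous functions. We take $w,h$ smooth. Composing $L_w$ with a suitable smooth function vanishing at zero gives $M\in W^\sigma$ with $M=1/L_w$ on $I$.

\head{Smoothing.} Let $r_j=2^{-j/\beta}$, and let $\BM_j$ be the convolution of $\BM$ with a fixed smooth probability density supported in the unit ball, rescaled to radius $r_j$. Since $\BM$ is locally $\beta$-H\"older, on the unit ball we have
\be\label{Bj} |\BM_j-\BM|\leq C2^{-j}\,,\qquad|\partial^\alpha\BM_j|\leq C_\alpha2^{-j}r_j^{-|\alpha|}\quad(|\alpha|\geq1)\,. \ee
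For $\varphi\in C_c^\infty(\R)$ define the error $E_j\varphi$ by
\be\label{Ej} L_{w\,(\varphi\circ\BM_j)}=L_w\varphi+E_j\varphi\,. \ee
It is supported within distance $C2^{-j}$ of the support of $\varphi$.

On the line, let $P_j$ be convolution with $2^j\gamma(2^j\,\cdot)$. Here $\hat\gamma=1-(1-\hat\gamma_0^2)^{\lceil\sigma\rceil}$ for an even probability density $\gamma_0\in C_c^\infty(\R)$. Thus $\gamma\in C_c^\infty$, $0\leq\hat\gamma\leq1$, and $1-\hat\gamma(\theta)\leq C|\theta|^\sigma$.

\head{Error bound.} {\it There are random numbers $e_j\geq0$ with $\sum_je_j<\infty$ a.s., such that for all compactly supported $u\in W^\sigma$}
\be\label{error} \|E_jP_ju\|_2\leq e_j\|u\|_2\,,\qquad\|E_jP_ju\|_{W^\sigma}\leq e_j\|u\|_{W^\sigma}\,. \ee

\head{Proof.} The centered Gaussian field $n=(\BM_j-\BM)/r_j^H$ has variance at most one. By Fourier inversion,
\be\label{EjFourier} \widehat{E_j\varphi}(\xi)=\frac1{2\pi}\int q_j(\xi-\theta,r_j^H\theta)\,\hat\varphi(\theta)\,\dd\theta\,,\qquad q_j(\zeta,t)=\int w\,e^{i\zeta\BM}\,(e^{-itn}-1)\,\dd x\,. \ee
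Put $Z=\zeta[\BM(x)-\BM(y)]-t[n(x)-n(y)]$. Gaussian integration by parts gives
\[ |\langle n(x)n(y)e^{iZ}\rangle|\leq(1+\var\,Z)\,e^{-\var Z/2}\leq Ce^{-\var Z/4}\,, \]
and the standard deviation of $Z$ is at least $|\zeta||x-y|^H-2|t|$. Integrating against $w(x)w(y)$, we obtain
\[ \big\langle|\partial_tq_j(\zeta,t)|^2\big\rangle\leq C(1+|t|)^N(1+|\zeta|)^{-N}\,. \]
Define nonnegative quantities by
\[ Q_j(\zeta)^2=\int\frac{|\partial_tq_j(\zeta,t)|^2}{(1+|t|)^{2N}}\,\dd t\,,\qquad A_j^2=\int(1+|\zeta|)^{2\sigma}Q_j(\zeta)^2\,\dd\zeta\,. \]
Since $2\sigma<N-1$, we have $\langle A_j^2\rangle\leq C$ uniformly in $j$. As $q_j(\zeta,0)=0$, the Cauchy--Schwarz inequality gives $|q_j(\zeta,t)|\leq|t|^{1/2}(1+|t|)^NQ_j(\zeta)$.

The numbers $\varepsilon_j=2^jr_j^H\leq1$ decay geometrically because $\beta<H$. Since $\hat\gamma$ decays rapidly, Eq.~\eqref{EjFourier} yields
\[ |\widehat{E_jP_ju}|\leq C\varepsilon_j^{1/2}\,Q_j*|\hat u|\,. \]
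For $\sigma>1/2$ we have $\|Q_j\|_1\leq CA_j$ and $\|\hat u\|_1\leq C\|u\|_{W^\sigma}$. Young's inequality and the bound $(1+|\xi|)^\sigma\leq C(1+|\xi-\theta|)^\sigma+C(1+|\theta|)^\sigma$ then give \eqref{error} with $e_j=C\varepsilon_j^{1/2}A_j$. The sum of these numbers has a finite average. \qed

\head{The iteration.} Starting from $u_{j_0}=ML_h$, define for $j\geq j_0$
\be g_j=w\,\big[(P_ju_j)\circ\BM_j\big]\,,\qquad u_{j+1}=u_j-P_ju_j-M\,E_jP_ju_j\,. \ee
The support of $L_h$ is a compact subset of $I$, and step $j$ enlarges supports by at most $C2^{-j}$. For $j_0$ large, all the $u_j$ and $E_jP_ju_j$ are therefore supported in $I$. Equation \eqref{Ej} then gives $L_wu_{j+1}=L_wu_j-L_{g_j}$, so that
\be\label{telescope} L_h-\sum_{j=j_0}^{l-1}L_{g_j}=L_wu_l\,. \ee
By \eqref{error} and the properties of $\hat\gamma$,
\[ \|u_{j+1}\|_{W^\sigma}\leq(1+Ce_j)\|u_j\|_{W^\sigma}\,,\qquad\|u_{j+1}\|_2\leq C2^{-j\sigma}\|u_j\|_{W^\sigma}+Ce_j\|u_j\|_2\,. \]
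The first inequality shows that $u_j$ is bounded in $W^\sigma$. Since $e_j\to0$, the second then shows that $\|u_j\|_2\leq C2^{-j\sigma}$.

\head{Convergence.} For $x$ in the unit ball and any integer $l\geq0$, the Cauchy--Schwarz inequality and \eqref{Bj} give
\be\label{pointwise} \big|(\partial^lP_ju_j)(\BM_j(x))\big|^2\leq C_l\,2^{2jl}\,2^j\int_{|a-\BM(x)|\leq C2^{-j}}|u_j(a)|^2\,\dd a\,. \ee
The image of the indicator of the unit ball has a bounded density, as it is dominated by the image of a smooth bump. So the integral of \eqref{pointwise} over the ball is at most $C_l2^{2jl}\|u_j\|_2^2$. In the chain rule, the $l$th derivative of $P_ju_j$ is multiplied by $l$ derivatives of $\BM_j$, whose factors $2^{-j}$ in \eqref{Bj} cancel $2^{jl}$. Hence $\|g_j\|_{W^l}\leq C_lr_j^{-l}2^{-j\sigma}$ for every integer $l\geq0$. Interpolation, and \eqref{pointwise} with $l=0$, give
\be \|g_j\|_{W^s}\leq C2^{-j(\sigma-s/\beta)}\,,\qquad\|g_j\|_\infty\leq C2^{-j(\sigma-1/2)}\,. \ee
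Both bounds are summable. Therefore $g=h-\sum_{j\geq j_0}g_j$ is a real, bounded, compactly supported element of $W^s$. It is nonzero because it equals $h$ outside the unit ball. Letting $l\to\infty$ in \eqref{telescope} shows that $\nu_g=0$. \qed

\end{document}
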